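# One Jacobian Product Is Hard to Beat: Query Limits of Noise Covariance Design in Linearized Looped Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise Designed Looped Models (NDLM) train a small network to generate noise whose covariance maximizes a local task-loss descent coefficient under a fixed-volume surrogate. We determine how much of this optimum an inexpensive noise generator can guarantee. Suppose that the negated residual Jacobian $-J\in\mathbb R^{d\times d}$ has sector angle at most $\theta<\pi/2$, and that its symmetric part has condition number at most $\kappa$. The untrained noise $Jv$, with $v$ standard Gaussian, attains at least a fraction $\cos^2\theta$ of the optimum for all $d$ and $\kappa$. Our main result is a matching worst-case lower bound for adaptive, randomized samplers that satisfy a Gaussian-type fourth-moment bound. For fixed $\theta$ and large dimension, $o(\sqrt\kappa)$ Jacobian products per sample guarantee no more than $\cos^2\theta+o(1)$, even with $o(d^2)$ bits of arbitrary precomputed information about $J$. Without Jacobian products, the same information guarantees asymptotically only $\kappa^{-2}$, which isotropic noise already attains. The threshold is tight up to logarithms: $O_\theta(\sqrt\kappa\log^5(10\kappa/\varepsilon))$ products attain a fraction $1-\varepsilon$.

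## 1 Introduction

A looped model spends extra test-time computation by applying one block many times (Dehghani et al., 2019). Several recent models perturb these iterations with noise (Huang et al., 2026; Baek et al., 2026). Anonymous (2027) gives a principle for choosing its covariance. Near an attracting fixed point, the noise determines which states are explored, the task head adapts to those states, and the adapted head determines a lower bound on the rate of loss descent. Under a fixed-volume model of this adaptation, a unique covariance of given trace maximizes the bound.

That covariance is defined through a Lyapunov equation in the full residual Jacobian, which is too large to form. NDLM therefore trains a lightweight network to imitate it, with no guarantee on the value that the network reaches. Two questions remain:

- *What fraction of the optimal descent coefficient can an inexpensive noise generator guarantee?*
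- *How much computation or learned information does it take to guarantee more?*

We answer both within the same local surrogate. We charge a generator for its Jacobian–vector products and for the bits that it stores about the Jacobian. In high dimension, with subquadratic storage and a fourth-moment bound on the noise, the best worst-case guarantee has three levels. It is $\kappa^{-2}$ with no product, and the first product raises it to $\cos^2\theta$. It then stays essentially constant until the number of products is of order $\sqrt\kappa$, and is close to one after a further polylogarithmic factor.

We make three contributions.

- We give an exact formula for the efficiency of the noise $Jv$ and show that it is at least $\cos^2\theta$ for every locally contracting Jacobian (Theorem 1). We also bound, Jacobian by Jacobian, what NDLM's identity-plus-Gram parameterization can attain at a given rank (Proposition 1).
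- We prove that $\cos^2\theta$ is the asymptotically optimal worst-case constant for samplers with $o(\sqrt\kappa)$ products and $o(d^2)$ bits of advice, under the moment bound and for large $d$ (Theorem 2).
- We construct a near-optimal Gaussian sampler that uses $\widetilde O_\theta(\sqrt\kappa)$ products (Theorem 3).

### 1.1 Related Work

**Stochastic looped models.** EqR injects isotropic noise (Huang et al., 2026), and GRAM learns stochastic latent transitions (Baek et al., 2026). The closest work is Anonymous (2027), from which we take the design objective and its unconstrained optimum. We know of no earlier approximation guarantee or complexity lower bound for this objective. In optimization, perturbing the argument of a gradient produces Hessian-shaped noise. Orvieto et al. (2022) study this update and its bias toward flat minima. Splitting a Lyapunov equation into symmetric and skew parts, as in Lemma 2, is classical (Kwon et al., 2005).

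**Matrix–vector lower bounds.** Chewi et al. (2023) reduce adaptive algorithms to block Krylov methods and obtain $\sqrt\kappa$-type lower bounds for Gaussian sampling, which Zhou & Suzuki (2026) sharpen. Dereziński et al. (2026) and Chen et al. (2026) prove sharp bounds for linear systems. Our Lemma 3 adapts this simulation technique, in the form stated as Lemma 4.3 by Zhou & Suzuki.

These bounds do not apply to covariance design. They prescribe the output, whereas we accept any covariance with a good objective value. Their hard matrices are also symmetric or normal, and on normal matrices our problem is solved exactly by one query. We need non-normal instances and an extremal bound for polynomials in two noncommuting variables. To handle advice, we run many copies of a sampler on the same advice, an idea familiar from time–space lower bounds (Aaronson, 2005; Chung et al., 2020).

## 2 Preliminaries

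**Local dynamics.** Let $z_{k+1}=F(z_k)$ have a fixed point $z^\star\in\mathbb R^d$. Let $J$ be the Jacobian of $F(z)-z$ there, and write
$$A=-J=S+K,\qquad S=S^\top,\quad K=-K^\top .$$
Matrix norms are spectral unless marked otherwise.

**Assumption 1** (Local contraction, as in Anonymous, 2027). $S\succ0$.

The *sector angle* of $A$ is defined by $\tan\theta(A)=\|S^{-1/2}KS^{-1/2}\|$. It measures rotation relative to contraction. The condition $\theta(A)\le\theta$ is equivalent to $\pm iK\preceq(\tan\theta)S$, and it places the numerical range of $A$ in the sector $|\arg z|\le\theta$. For $\kappa\ge1$ and $0\le\theta<\pi/2$, put
$$\mathcal A_d(\kappa,\theta)=\{A\in\mathbb R^{d\times d}:\ I\preceq S\preceq\kappa I,\ \theta(A)\le\theta\}.$$
Under Assumption 1, a positive multiple of $A$ lies in some such class. Members of the class satisfy $\|A\|\le\kappa\sec\theta$.

**The design objective.** Noise with covariance $\Sigma\succ0$ produces the stationary covariance $P$ given by
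$$AP+PA^\top=\Sigma,\qquad P=\int_0^\infty e^{-At}\Sigma e^{-A^\top t}\,dt. \tag{1}$$
In the fixed-volume surrogate, normalized to determinant one, the adapted task Hessian is $C=(\det P)^{1/d}P^{-1}$. The descent coefficient is
$$\Phi_A(\Sigma)=\lambda_{\min}(A^\top C+CA)=(\det P)^{1/d}\,\lambda_{\min}(P^{-1}\Sigma P^{-1}). \tag{2}$$
We set it to zero for singular $\Sigma$.

Let $M$ solve $A^\top M+MA=I$. Anonymous (2027, Appendix C) shows that the maximum of (2) is $(\det M)^{-1/d}$. It is attained at $\Sigma=M^{-2}$, for which $P=M^{-1}$. We study the *efficiency*
$$\operatorname{eff}_A(\Sigma)=(\det M)^{1/d}\,\Phi_A(\Sigma)\in[0,1].$$
It is unchanged when $A$ or $\Sigma$ is multiplied by a positive scalar. We therefore omit the trace budget, which only fixes the scale of $\Sigma$.

**Noise samplers.** A *$(q,b)$-sampler* knows $d,\kappa,\theta$ and receives $b$ bits of advice $\omega(A)$, which may depend on $A$ in any way. To produce one sample, it uses fresh randomness and at most $q$ adaptive queries $u\mapsto(Au,A^\top u)$. All other computation is free, and all maps are Borel. For every $A$ in the class, the output $e$ must be centered and satisfy
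$$\mathbb E\|e\|^4\le3\,(\mathbb E\|e\|^2)^2<\infty. \tag{3}$$
Condition (3) limits rare, very large outputs. It holds for every centered Gaussian and for every output of fixed length.

The advice models whatever training has extracted about the current Jacobian. For example, a $d\times r$ factor stored at fixed precision takes $O(rd)$ bits. The best worst-case guarantee is
$$V_d(q,b)=\sup_{(q,b)\text{-samplers}}\ \inf_{A\in\mathcal A_d(\kappa,\theta)}\operatorname{eff}_A\big(\mathbb E[ee^\top]\big).$$

## 3 Main Results

Section 3.1 analyzes the noise $Jv$. Section 3.2 proves that inexpensive samplers cannot improve its guarantee, and Section 3.3 shows where this barrier ends.

### 3.1 What one Jacobian product achieves

We first put every covariance on a common scale. Let $c=\lambda_{\min}(P^{-1}\Sigma P^{-1})$, with $c=0$ for singular $\Sigma$. Set $\bar\Sigma=c\Sigma$ and $\bar P=cP$.

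**Lemma 1** (Normalized designs). *Under Assumption 1, every $\Sigma\succeq0$ satisfies:*

- *(a) $\bar P\preceq M^{-1}$ and $\operatorname{eff}_A(\Sigma)=\det(M\bar P)^{1/d}$;*
- *(b) $\bar P^2\preceq\bar\Sigma\preceq4AA^\top$;*
- *(c) $w^*\bar\Sigma w\le4(\operatorname{Re}\lambda)^2$ for every unit vector $w\in\mathbb C^d$ with $A^\top w=\lambda w$.*

Part (b) suggests trying $\Sigma=AA^\top$. The next lemma controls this choice.

**Lemma 2** (Skew parts). *Under Assumption 1, let $AP_0+P_0A^\top=I$. Then $W=2AP_0-I$ and $Z=2MA-I$ are skew-symmetric, with norms at most $\tan\theta(A)$.*

**Theorem 1** (Efficiency of Jacobian noise). *Under Assumption 1, the noise $Jv$ with $v\sim\mathcal N(0,I)$ has efficiency*
$$\operatorname{eff}_A(JJ^\top)=\frac{\big(\det(I+W)\det(I+Z)\big)^{1/d}}{1+\|W\|^2}\ \ge\ \cos^2\theta(A). \tag{4}$$

The lower bound depends on neither the dimension nor the condition number. To first order, this noise does not even need an extra evaluation of the block. With $\xi_k=z_k-z^\star$, the update
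$$z_{k+1}=F(z_k+\sigma v_k)-\sigma v_k \tag{5}$$
linearizes to $\xi_{k+1}=(I+J)\xi_k+\sigma Jv_k$. When $F$ is a gradient step, (5) is the shifted form of the method of Orvieto et al. (2022).

NDLM instead generates $(I+hh^\top)v$ with a learned factor $h$ (Anonymous, 2027, Eq. 17). The following comparison holds however $h$ is trained.

**Proposition 1** (Limit of identity-plus-Gram noise). *Under Assumption 1, let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of $A$, and let $\lambda_0$ be the least real part of its eigenvalues. For every $h\in\mathbb R^{d\times r}$ with $r<d$,*
$$\frac{\Phi_A\big((I+hh^\top)^2\big)}{\Phi_A(JJ^\top)}\le\sec^2\theta(A)\prod_{i>r}\Big(\frac{\lambda_0}{\sigma_i}\Big)^{1/d}.$$

Appendix A proves the lemmas. Appendix B proves Theorem 1 and Proposition 1.

### 3.2 A matching lower bound

Theorem 1 leaves room for a gain of $\sec^2\theta$. One might hope to collect part of it with a few more products, or with a small network that corrects $Jv$. Our main theorem excludes both in the worst case.

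**Theorem 2** (Limits of inexpensive samplers). *There is an absolute constant $C_0$ such that the following holds for all $d\ge1$, $b\ge0$, $\kappa\ge1$, $\theta\in[0,\pi/2)$ and $\varepsilon\in(0,1]$.*

*(a) Without queries,*
$$\kappa^{-2}\le V_d(0,b)\le(1+\varepsilon)\kappa^{-2}+C_0\,\frac{\kappa^2}{\varepsilon^3}\,\frac{\sqrt{b+1}}{d}.$$

*(b) If $1\le q\le10^{-4}\varepsilon^2\cos^3\theta\,\sqrt\kappa$, then*
$$\cos^2\theta\le V_d(q,b)\le(1+\varepsilon)\cos^2\theta+C_0\Big(\frac{q}{\varepsilon\cos\theta}\Big)^6\frac{\sqrt{b+1}}{d}.$$

The final terms vanish as $d\to\infty$ when $b=o(d^2)$ and the other parameters are fixed. Part (a) then says that a generator of subquadratic size that makes no queries has the same worst-case guarantee as isotropic noise.

For part (b), we rotate a block-diagonal matrix at random. Most of its coordinates contract at one rate $a$, and these determine the determinant in Lemma 1(a). The remaining blocks constrain the normalized covariance. Because the sampler cannot locate the blocks, it effectively applies the same degree-$q$ polynomial in $A$ and $A^\top$ to all of them. Three kinds of constraint then determine this polynomial:

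1. Blocks at many scales force it to be nearly $\alpha A+\beta A^\top$ at scale $a$.
2. A non-normal block forces $\beta\approx0$ when $\theta>0$.
3. A rotation block limits $\alpha$ to about $\cos\theta$ times the value that is optimal for the majority of coordinates.

Squaring this amplitude gives $\cos^2\theta$. The full proof is in Appendix C.

### 3.3 Crossing the threshold

**Theorem 3** (Near-optimal sampling). *For each $\theta<\pi/2$ there is a constant $C_\theta$ with the following property. For all $d$, $\kappa\ge1$ and $\varepsilon\in(0,1]$, some Gaussian sampler without advice uses at most $C_\theta\sqrt\kappa\log^5(10\kappa/\varepsilon)$ queries and has efficiency at least $1-\varepsilon$ throughout $\mathcal A_d(\kappa,\theta)$.*

Appendix D gives the construction. For fixed $\theta\in(0,\pi/2)$, every fixed target strictly between $\cos^2\theta$ and $1$ therefore has query complexity $\widetilde\Theta(\sqrt\kappa)$ in high dimension. Up to logarithms, a small improvement on $Jv$ costs as much as near-optimality.

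**Table 1:** Best worst-case efficiency for fixed $\theta$ and $b=o(d^2)$, as $d\to\infty$. In the middle row, $\kappa\to\infty$ afterwards.

| Queries per sample | Efficiency | Attained by |
|---|---|---|
| $0$ | $\kappa^{-2}$ | $v$ |
| $1\le q=o(\sqrt\kappa)$ | $\cos^2\theta+o(1)$ | $Jv$ |
| $C_\theta\sqrt\kappa\log^5(10\kappa/\varepsilon)$ | at least $1-\varepsilon$ | an approximation of $M^{-1}v$ |

## 4 Examples

The following comparisons are analytical. We ran no experiments. With $\eta=\tan\theta$ and $0<\mu\le1$, define
$$B_0=(1),\qquad B_1=\begin{pmatrix}1&\eta\\-\eta&1\end{pmatrix},\qquad B_2=\begin{pmatrix}1&\eta\mu\\-\eta\mu&\mu^2\end{pmatrix}. \tag{6}$$
All three have angle at most $\theta$. They are the blocks used in the lower bound.

**A spread of contraction rates.** Let $A=\operatorname{diag}(\kappa^{j/(d-1)})_{j=0}^{d-1}$. By (2), isotropic noise has efficiency $1/\kappa$, while $Jv$ has efficiency one. By Proposition 1, every identity-plus-Gram design of rank $r<d$ has efficiency at most
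$$\kappa^{-(d-r)(d-r-1)/(2d(d-1))}.$$
This is $\kappa^{-1/2+o(1)}$ when $r=o(d)$.

**One rotating plane.** For $A=B_1\oplus I_{d-2}$ we have $W=Z=K$. Formula (4) gives $(\cos\theta)^{2-4/d}$, so a single plane accounts for essentially all the loss in Theorem 1.

**The transpose cannot be substituted.** If $A$ is normal, then $M=(2S)^{-1}$, and $(J+J^\top)v$ is optimal. This fails for $A=B_2$. The row vector $\ell_0=(\eta\mu,1)$ satisfies
$$\ell_0B_2=(0,\ \mu^2\sec^2\theta),\qquad \ell_0B_2^\top=\big(2\eta\mu,\ \mu^2(1-\eta^2)\big). \tag{7}$$
Fix $\theta>0$ and scalars $\alpha$ and $\beta\ne0$. Let $\Sigma=GG^\top$ with $G=\alpha A+\beta A^\top$. Testing Lemma 1(b) on $\ell_0$ gives $c=O(\mu^2)$, so $\det\bar P\le c\,|\det G|=O(\mu^4)$. Lemma 2 gives $\det M\le1/(4\mu^2)$. Thus both $J^\top v$ and $(J+J^\top)v$ have efficiency $O(\mu)$ as $\mu\to0$, while $Jv$ retains at least $\cos^2\theta$.

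## 5 Conclusion

In the local fixed-volume surrogate, one Jacobian product secures a fraction $\cos^2\theta$ of the optimal descent coefficient without training. For fixed $\theta$, a sampler obeying (3) can improve this worst-case guarantee by a constant factor only with order $\sqrt\kappa$ products or, as $d$ grows, quadratically many bits.

These conclusions concern the descent coefficient, and they imply no ranking of benchmark accuracies. The guarantee is weak when $\theta$ is near $\pi/2$. Theorem 2 is an asymptotic black-box bound with large constants, and Jacobians of trained networks may have exploitable structure. Theorem 1 and Proposition 1 hold for each individual Jacobian. We leave open the logarithmic gap in the threshold and its exact dependence on $\theta$.

## A Proofs of the Basic Lemmas

**Proof of Lemma 1.** The case $c=0$ is trivial. Otherwise $\Sigma\succeq cP^2$ gives
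$$A\bar P+\bar PA^\top=\bar\Sigma\succeq\bar P^2,$$
and (2) gives $\Phi_A(\Sigma)=(\det\bar P)^{1/d}$. Multiplying the display on both sides by $\bar P^{-1}$ yields $A^\top\bar P^{-1}+\bar P^{-1}A\succeq I$. The integral formula (1), applied to $A^\top$, then gives $\bar P^{-1}\succeq M$. This proves (a).

For any $w$ we have $\|\bar Pw\|\le(w^*\bar\Sigma w)^{1/2}$. Hence
$$w^*\bar\Sigma w=2\operatorname{Re}\langle A^\top w,\bar Pw\rangle\le2\|A^\top w\|\,(w^*\bar\Sigma w)^{1/2},$$
which proves (b). For a unit eigenvector, the middle term equals $2(\operatorname{Re}\lambda)\,w^*\bar Pw$. This is at most $2(\operatorname{Re}\lambda)(w^*\bar\Sigma w)^{1/2}$, which proves (c). ∎

**Proof of Lemma 2.** The equation for $P_0$ gives $W+W^\top=0$ and
$$AW+WA^\top=2A(AP_0+P_0A^\top)-A-A^\top=2K.$$
Since also $A+A^\top=2S$, we have
$$W=\int_0^\infty e^{-At}(2K)e^{-A^\top t}dt,\qquad I=\int_0^\infty e^{-At}(2S)e^{-A^\top t}dt.$$
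The inequalities $\pm iK\preceq\tan\theta(A)\,S$ therefore imply $\pm iW\preceq\tan\theta(A)\,I$. The same argument for $A^\top$ applies to $2A^\top M-I=Z^\top$. ∎

## B Proofs of Theorem 1 and Proposition 1

**Proof of Theorem 1.** For $\Sigma=AA^\top$, the solution of (1) is
$$P=AP_0A^\top=\tfrac12(I+W)A^\top.$$
Thus $A^\top P^{-1}=2(I+W)^{-1}$. Since $W$ is skew, $\|I+W\|^2=1+\|W\|^2$, and so
$$\lambda_{\min}(P^{-1}\Sigma P^{-1})=\frac4{1+\|W\|^2}.$$
Every real skew matrix $X$ satisfies $\det(I+X)\ge1$. Consequently
$$\Phi_A(AA^\top)=\frac{2\big(\det A\,\det(I+W)\big)^{1/d}}{1+\|W\|^2}\ge2\cos^2\theta(A)\,(\det A)^{1/d}. \tag{8}$$
Finally, $2MA=I+Z$ gives $(\det M)^{1/d}=\frac12\big(\det(I+Z)/\det A\big)^{1/d}$. Multiplying this by (8) proves (4). ∎

**Proof of Proposition 1.** The matrix $\Sigma=(I+hh^\top)^2$ satisfies $\Sigma\succeq I$, and its $d-r$ smallest eigenvalues equal one. Lemma 1(c) gives $c\le4\lambda_0^2$.

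By Lemma 1(b) and monotonicity of eigenvalues, the $i$-th largest eigenvalue of $\bar P$ is at most $2\sigma_i$. For $i>r$, it is also at most $\sqrt c\le2\lambda_0$. Hence
$$\Phi_A(\Sigma)\le2\big(\sigma_1\cdots\sigma_r\,\lambda_0^{d-r}\big)^{1/d}.$$
Divide by (8) and use $\det A=\sigma_1\cdots\sigma_d$. ∎

## C Proof of Theorem 2

A *polynomial of degree at most $q$* will mean a linear combination $p=\sum_wp_w\,w$ of words of length at most $q$ in two noncommuting letters. We write $p(B)$ for its value at $(B,B^\top)$. The coefficients may lie in a real Hilbert space $\mathcal H$. For a vector or matrix with entries in $\mathcal H$, the norm $|\cdot|$ is the square root of the sum of the squared norms of its entries.

### C.1 Simulating adaptive queries

**Lemma 3.** *Let $A=UDU^\top$, where $D$ is fixed and $U$ is Haar orthogonal. Suppose a deterministic algorithm makes $q$ rounds of $k$ queries each and outputs $e_1,\dots,e_k$. Let $n=k(q+1)\le d/3$. On an extension of the probability space, there are independent $g_1,\dots,g_n\sim\mathcal N(0,I_d)$ such that almost surely every $U^\top e_i$ lies in*
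$$\operatorname{span}\{w(D)g_j:\ w\text{ a word of length at most }q,\ j\le n\}.$$

*Proof.* Treat the outputs as a final round of queries that receive no answers. We maintain a subspace $V$, initially zero, on which $U$ has been revealed. Given the past, $U$ is uniform among the orthogonal matrices with this restriction. By Haar invariance, this stays true when we reveal $Uy$ or $U^\top u$ for a vector determined by the past.

In each round, first process its $k$ queries in turn. For a query $u$, choose a unit vector $u'\perp UV$ with $u\in UV+\mathbb Ru'$, and reveal $y=U^\top u'$. Given the past, $y$ is uniform on the unit sphere of $V^\perp$. Independently draw a chi variable $\chi$ with $\dim V^\perp$ degrees of freedom and a standard Gaussian $g'$ on $V$. Then $g=\chi y+g'$ is standard Gaussian and independent of the past. Replace $V$ by $V+\mathbb Ry=V+\mathbb Rg$.

Now $\tilde u=U^\top u$ is a known vector in $V$ for each query of the round. Unless the round is the last, reveal the answers $UD\tilde u$ and $UD^\top\tilde u$, and add $D\tilde u$ and $D^\top\tilde u$ to $V$.

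Each query adds at most three dimensions, so $u'$ always exists. By induction, after round $t\le q$ the space $V$ lies in the span of words of length at most $t$ applied to the Gaussians drawn so far. The last round adds only new Gaussians. ∎

### C.2 From samplers with advice to polynomials

Let $\mathcal B$ be a set of $m$ matrices of size one or two, each with positive definite symmetric part. Suppose that it contains the scalar matrix $(a)$, and put $\Lambda=\max_{B\in\mathcal B}\|B\|$. Call a Hilbert-valued polynomial $p$ of degree at most $q$ *admissible* if, for all $B\in\mathcal B$:

- (i) $|\ell\,p(B)|\le\|\ell B\|$ for every real row vector $\ell$;
- (ii) $|p(B)|^2\le2s^2$ whenever $B$ has size two and symmetric part $sI$.

**Lemma 4.** *Suppose every admissible polynomial satisfies $|p(a)|\le\gamma a$, and let $\delta,\nu\in(0,\frac12]$. Consider a $(q,b)$-sampler on the $d\times d$ matrices that are orthogonally similar to direct sums of members of $\mathcal B$. On at least one such matrix, its efficiency is at most*
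$$\Big(\frac{1+\delta}{1-\delta}\Big)^2\gamma^2+\nu+\mathcal E,\qquad \mathcal E=256\,\frac{\Lambda^2}{a^2}\,\frac{m(m+q)}{\delta^2\nu}\,\frac{\sqrt{b+1}}d .$$

The proof uses three standard facts.

- For an $n'\times N$ standard Gaussian matrix with $n'\le N$, all singular values are within $\sqrt{n'}+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001).
- A standard Gaussian vector is at distance more than $t$ from a set of Gaussian measure at least $\frac12$ with probability at most $e^{-t^2/2}$ (Ledoux, 2001).
- Ordered singular values satisfy $\sum_i(\sigma_i(G)-\sigma_i(G'))^2\le\|G-G'\|_F^2$ (Mirsky, 1960).

*Proof.* We may assume $\mathcal E<1$. Set
$$N=\Big\lfloor\frac{\nu d}{2m}\Big\rfloor,\qquad k=\Big\lfloor\frac{\delta^2N}{32(q+1)}\Big\rfloor,\qquad n=k(q+1).$$
Since $\Lambda\ge a$, the assumption $\mathcal E<1$ implies
$$N\ge\frac{\nu d}{4m},\qquad\delta^2N\ge64(m+q),\qquad k\ge\frac{\delta^2N}{64(q+1)},\qquad 3n\le d. \tag{9}$$

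Let $D$ be block diagonal, with $N_B=N$ copies of each $B\ne(a)$. Fill the remaining $N_{(a)}\ge(1-\nu)d\ge N$ diagonal positions with $a$. Draw $A=UDU^\top$ with $U$ Haar orthogonal. We bound the expected efficiency.

For $y\in\mathbb R^d$, arrange its coordinates in the copies of $B$ as a matrix $y_B$, with one column per copy. Then $(p(D)y)_B=p(B)y_B$ for every real polynomial $p$.

**Step 1: Efficiency is bounded by the variance at rate $a$.** Run $k$ independent copies of the sampler in parallel, all with advice $\omega(A)$. Let $c$ be the normalizing factor of their common covariance, and put
$$Y=\tfrac12\sqrt c\;U^\top[e_1,\dots,e_k].$$
Given $U$, the columns of $Y$ are independent and satisfy (3). By Lemma 1(b), their second moment is
$$\Sigma'=\tfrac14U^\top\bar\Sigma U\preceq DD^\top\preceq\Lambda^2I.$$

Let $X=U^\top M^{1/2}\bar PM^{1/2}U$. Lemma 1(a) gives $0\preceq X\preceq I$ and $\operatorname{eff}=(\det X)^{1/d}\le\operatorname{Tr}X/d$. The matrix $U^\top MU$ is block diagonal and equals $1/(2a)$ on the $(a)$-coordinates. By (1), the principal submatrix of $U^\top\bar PU$ on these coordinates equals that of $2\Sigma'/a$. So $X$ and $\Sigma'/a^2$ agree there.

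The other diagonal entries of $X$ sum to at most $\nu d$. Hence, for any orthonormal basis $x_1,\dots,x_k$ of $\mathbb R^k$, even a random one,
$$\mathbb E\operatorname{eff}\le\nu+\frac1{a^2dk}\,\mathbb E\sum_{i=1}^k\|(Yx_i)_{(a)}\|^2. \tag{10}$$
Here we used that the sum does not depend on the basis.

**Step 2: Advice distorts few directions.** For each fixed string $\omega\in\{0,1\}^b$, run the $k$ copies with advice $\omega$, whether or not it is correct. Condition on their internal randomness and apply Lemma 3. This gives independent standard Gaussians $g_1^\omega,\dots,g_n^\omega$, with all strings treated on one probability space.

Stack the matrices $(g_j^\omega)_B$ vertically to form $G_B^\omega$. This matrix has $N_B$ columns and at most $2n\le\delta^2N/16$ rows. Let $\mathcal G$ be the set of tuples $(g_j)$ for which, for every $B$, all singular values of $G_B$ lie in $(1\pm\delta/2)\sqrt{N_B}$. By the first fact, with $t=\delta\sqrt N/4$, its Gaussian measure is at least $1-2me^{-2m}>\frac12$.

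Let $\Delta_\omega$ be the distance from $(g_j^\omega)_j$ to $\mathcal G$. The second fact and a union bound give
$$\mathbb E\max_\omega\Delta_\omega^2\le\int_0^\infty\min(1,2^be^{-u/2})\,du\le2(b+1).$$

From now on, use the correct advice and drop the superscript. Call a singular value of $G_B$ *exceptional* if it lies outside $(1\pm\delta)\sqrt{N_B}$. Let $\rho$ count the exceptional values over all $B$. The third fact gives $\rho\,\delta^2N/4\le\max_\omega\Delta_\omega^2$, so
$$\mathbb E\rho\le\frac{8(b+1)}{\delta^2N}. \tag{11}$$

**Step 3: The undistorted directions define an admissible polynomial.** By Lemma 3, there are random real polynomials $p_{j,x}$ of degree at most $q$, linear in $x\in\mathbb R^k$, such that
$$Yx=\sum_{j=1}^np_{j,x}(D)g_j.$$
Choose them measurably in a fixed linear complement of the polynomials that vanish at $D$. For every row vector $\ell$,
$$\ell\,(Yx)_B=\big[\ell p_{1,x}(B),\dots,\ell p_{n,x}(B)\big]\,G_B.$$

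Require the bracketed row to be orthogonal to the exceptional left singular vectors of $G_B$, for all $B$ and $\ell$. This imposes at most $2\rho$ linear conditions on $x$. Choose the orthonormal basis so that its first $k'=\max(k-2\rho,0)$ vectors satisfy them. For $i\le k'$,
$$(1-\delta)^2\sum_j\|\ell p_{j,x_i}(B)\|^2\le\frac{\|\ell(Yx_i)_B\|^2}{N_B}\le(1+\delta)^2\sum_j\|\ell p_{j,x_i}(B)\|^2. \tag{12}$$

Let $\mathcal H$ be the Hilbert space of square-integrable random $k\times n$ arrays, and define
$$p=\frac{1-\delta}{\sqrt k}\,\big(\mathbf 1_{\{i\le k'\}}\,p_{j,x_i}\big)_{i,j}.$$
Evaluation at $D$ is injective on the chosen complement. So (12) bounds the coefficients of $p$ by a constant times $\|Y\|_F$, and they do lie in $\mathcal H$.

The left inequality in (12), together with $\Sigma'\preceq DD^\top$, gives
$$|\ell p(B)|^2\le\frac1{kN_B}\,\mathbb E\sum_{i=1}^k\|\ell(Yx_i)_B\|^2\le\|\ell B\|^2.$$
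This is (i).

A block $B$ as in (ii) is normal, and its eigenvalues have real part $s$. Apply Lemma 1(c) to an orthonormal eigenbasis of its $2N_B$ coordinates. The trace of $\Sigma'$ on those coordinates is then at most $2N_Bs^2$. Summing the first inequality of the last display over the two coordinate rows gives (ii).

Thus $|p(a)|\le\gamma a$. The right inequality in (12) and $N_{(a)}\le d$ now yield
$$\frac1{a^2dk}\,\mathbb E\sum_{i\le k'}\|(Yx_i)_{(a)}\|^2\le\Big(\frac{1+\delta}{1-\delta}\Big)^2\gamma^2. \tag{13}$$

**Step 4: The remaining directions carry little variance.** Conditional independence, (3) and $k\le d$ give
$$\mathbb E\big[\|Y^\top Y\|_F^2\mid U\big]\le3k(\operatorname{Tr}\Sigma')^2+k^2\operatorname{Tr}(\Sigma'^2)\le4kd^2\Lambda^4.$$
The projection onto the last $k-k'$ basis vectors has Frobenius norm at most $\sqrt{2\rho}$. Therefore $\sum_{i>k'}\|Yx_i\|^2\le\sqrt{2\rho}\,\|Y^\top Y\|_F$. By Cauchy–Schwarz, (11) and (9),
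$$\frac1{a^2dk}\,\mathbb E\sum_{i>k'}\|Yx_i\|^2\le\frac{8\Lambda^2}{a^2}\sqrt{\frac{b+1}{\delta^2Nk}}\le\frac{256\,\Lambda^2m\sqrt{(q+1)(b+1)}}{a^2\delta^2\nu d}\le\mathcal E.$$
Substituting this and (13) into (10) proves the lemma. ∎

### C.3 Low-degree polynomials are nearly linear at intermediate scales

**Lemma 5.** *Let $q\ge1$, $0<s_0\le a\le\kappa_0$ and $\kappa_0\ge256q^2s_0$. Put*
$$s_j=\kappa_0\sin^2\frac{j\pi}{16q}\quad(1\le j\le8q),\qquad T=\{a,s_0,s_1,\dots,s_{8q}\}.$$
*Then $T\subset[s_0,\kappa_0]$. If a Hilbert-valued polynomial $f$ in one real variable has degree at most $q$ and satisfies $|f(s)|\le Ls$ on $T$, then*
$$\Big|\frac{f(a)}a-f'(0)\Big|\le L\Big(\frac{6s_0}a+\frac{10q^2a}{\kappa_0}\Big).$$

*Proof.* We have $s_1\ge\kappa_0/(64q^2)\ge4s_0$, which gives the inclusion. By taking inner products with unit vectors and rescaling, it suffices to treat real $f$ with $L=1$. Write $f(s)=f(0)+sg(s)$ and $\Gamma=\max_{[0,\kappa_0]}|g|$.

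The function $\varphi\mapsto g(\kappa_0\sin^2(\varphi/2))$ is a trigonometric polynomial of degree at most $q$. By Bernstein's inequality, its derivative is bounded by $q\Gamma$. Every $\varphi\in[0,\pi]$ is within $\pi/(8q)$ of a node $j\pi/(8q)$ with $1\le j\le8q$. Hence $\Gamma\le\max_{j\ge1}|g(s_j)|+\pi\Gamma/8$, and so
$$\Gamma\le2\max_{j\ge1}|g(s_j)|\le2+\frac{|f(0)|}{2s_0}.$$
The constraint at $s_0$ gives $|f(0)|\le s_0(1+\Gamma)$. Together these imply $\Gamma\le5$ and $|f(0)|\le6s_0$.

Markov's polynomial inequality gives $|g'|\le2q^2\Gamma/\kappa_0\le10q^2/\kappa_0$ on $[0,\kappa_0]$. The claim follows from $f(a)/a-f'(0)=f(0)/a+g(a)-g(0)$. ∎

### C.4 Completing the proof

Put $\delta=\varepsilon/20$. We will use
$$\Big(\frac{(1+\delta)(1+4\delta)}{1-\delta}\Big)^2+\delta\le1+20\delta=1+\varepsilon. \tag{14}$$
This holds at $\delta=0$ and $\delta=1/20$, and between them by convexity.

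**Part (a).** Differentiating $\|e^{-At}u\|^2$ shows that $e^{-\kappa t}\|u\|\le\|e^{-At}u\|\le e^{-t}\|u\|$ on the class. The same holds for $A^\top$. Therefore
$$\tfrac1{2\kappa}I\preceq P_0,\,M\preceq\tfrac12I. \tag{15}$$
Isotropic noise thus has $\Phi_A(I)\ge2/\kappa$ and efficiency at least $\kappa^{-2}$.

For the converse, take $\mathcal B=\{(1),(\kappa)\}$ and $a=\kappa$. An admissible polynomial of degree zero is a constant, and (i) at $B=(1)$ bounds its norm by one. Apply Lemma 4 with $\gamma=1/\kappa$ and $\nu=\delta/\kappa^2$, and use (14).

**Part (b).** The left inequality is Theorem 1. For the right inequality, set
$$\mu=\delta\cos^2\theta,\qquad\zeta=\delta\cos\theta,\qquad s_0=\mu^{-2},\qquad a=\frac{12s_0}\zeta,\qquad\kappa_0=\frac{20q^2a}\zeta.$$
The hypothesis on $q$ gives $\kappa_0=240q^2\delta^{-4}\cos^{-6}\theta\le\kappa$. Also $\kappa_0/(q^2s_0)=240/\zeta^2\ge256$. So Lemma 5 applies, and its error factor equals $\zeta$.

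With the blocks from (6), let
$$\mathcal B=\{sB_i:\ s\in T,\ i=0,1,2\}.$$
Then $m\le30q$. Each member has angle at most $\theta$, and its symmetric part lies between $I$ and $\kappa_0I$. All matrices considered in Lemma 4 therefore belong to $\mathcal A_d(\kappa,\theta)$.

Let $p$ be admissible. Let $\alpha,\beta\in\mathcal H$ be the coefficients of its two words of length one. By (i), Lemma 5 applies to $f(s)=\ell\,p(sB_i)$ with $L=\|\ell B_i\|$. It gives
$$\big|\ell\,p(aB_i)/a-\ell(\alpha B_i+\beta B_i^\top)\big|\le\zeta\|\ell B_i\|. \tag{16}$$

*The non-normal block.* By (i) and (16), $|\ell_0(\alpha B_2+\beta B_2^\top)|\le2\|\ell_0B_2\|$. Reading the first coordinate from (7), we obtain
$$2\eta|\beta|\le2\mu\sec^2\theta=2\delta. \tag{17}$$

*The rotation block.* The matrix $\alpha B_1+\beta B_1^\top$ has diagonal entries $\alpha+\beta$ and off-diagonal entries $\pm\eta(\alpha-\beta)$. Condition (ii) gives $|p(aB_1)|\le\sqrt2\,a$. Applying (16) to both coordinate rows yields
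$$\big(|\alpha+\beta|^2+\eta^2|\alpha-\beta|^2\big)^{1/2}\le1+\zeta\sec\theta=1+\delta. \tag{18}$$

*The scalar block.* In $\mathcal H^2$ we have
$$\big(\alpha+\beta,\ \eta(\alpha+\beta)\big)=\big(\alpha+\beta,\ \eta(\alpha-\beta)\big)+(0,\ 2\eta\beta).$$
The left side has norm $\sec\theta\,|\alpha+\beta|$. By (17) and (18), this is at most $1+3\delta$. Inequality (16) for $B_0$ now gives
$$|p(a)|/a\le|\alpha+\beta|+\zeta\le(1+4\delta)\cos\theta.$$

Apply Lemma 4 with $\gamma=(1+4\delta)\cos\theta$ and $\nu=\delta\cos^2\theta$. By (14), its first two terms sum to at most $(1+\varepsilon)\cos^2\theta$. Finally, $\Lambda/a\le20q^2/(\delta\cos^2\theta)$ and $m(m+q)\le930q^2$, so
$$\mathcal E=O\Big(\frac{q^6}{\delta^5\cos^6\theta}\cdot\frac{\sqrt{b+1}}d\Big)$$
with an absolute constant. This proves Theorem 2. ∎

## D Proof of Theorem 3

We approximate $M^{-1}v$ by combining Lemma 2 with two classical tools: preconditioning by the symmetric part (Widlund, 1978) and the ADI iteration (Wachspress, 1988). Put $L=\log(10\kappa/\varepsilon)$. Constants in this appendix may depend on $\theta$.

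**Cost and error propagation.** Say that a matrix depending on $A$ has *cost* $Q$ if, for each fixed $t\ge1$, some deterministic linear map within $e^{-tL}$ of it can be applied with $O_t(Q)$ queries, uniformly over the class.

If $n$ contractions are each perturbed by at most $\delta\le1/n$, their product moves by at most $(1+\delta)^n-1\le2n\delta$. Each truncated expression below is a sum of $L^{O(1)}$ products. Each product has $O(1)$ factors of norm $O(\kappa)$ and $L^{O(1)}$ other factors. The latter are contractions in a norm that, after scaling, is within a factor $\sqrt\kappa$ of the Euclidean norm. Errors in the factors are therefore amplified by at most $e^{O(L)}$. Computing the factors with a larger constant $t$ absorbs this, so costs multiply.

We also use one series. Let $X$ be skew-adjoint for some inner product, with norm at most $\tan\theta$. Then $(\sin^2\theta)I-(\cos^2\theta)X$ has norm at most $\sin\theta$, and
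$$(I+X)^{-1}=\cos^2\theta\sum_{j\ge0}\big((\sin^2\theta)I-(\cos^2\theta)X\big)^j. \tag{19}$$
Truncation after $O_t(L)$ terms gives the required accuracy.

**Resolvents.** For $s>0$, the matrix $S+sI\succeq I$ has condition number at most $\kappa$. By Chebyshev iteration, its inverse has cost $\sqrt\kappa L$.

The matrix $X=(S+sI)^{-1}K$ is skew-adjoint for the inner product defined by $S+sI$, with norm at most $\tan\theta$. By (19), the resolvent
$$R_s=(A+sI)^{-1}=(I+X)^{-1}(S+sI)^{-1}$$
has cost $\sqrt\kappa L^2$. The same holds for $R_s^\top$.

**The Lyapunov solution.** Put $T_s=I-2sR_s=(A-sI)(A+sI)^{-1}$. It is a Euclidean contraction, since
$$\|(A+sI)u\|^2-\|(A-sI)u\|^2=4s\,u^\top Su\ge0.$$
The equation for $M$ gives $M=2sR_s^\top R_s+T_s^\top MT_s$. For shifts $s_1,\dots,s_n$, define $M_0=0$ and
$$M_j=2s_jR_{s_j}^\top R_{s_j}+T_{s_j}^\top M_{j-1}T_{s_j}.$$
Then $M-M_n=\Pi^\top M\Pi$ with $\Pi=\prod_jT_{s_j}$. Applying $M_n$ recursively to a vector takes $O(n)$ resolvent applications.

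Let the shifts cycle through the $O(L)$ powers of two in $[1,\kappa\sec\theta]$. Every point $z$ in the numerical range of $A$ has $|\arg z|\le\theta$ and satisfies $|z|/s\in[1,2]$ for one of these shifts. For that shift,
$$\Big|\frac{z-s}{z+s}\Big|^2=1-\frac{4s\operatorname{Re}z}{|z+s|^2}\le1-\frac89\cos\theta.$$
For the other shifts, the ratio is at most one.

If a rational function $f$ has no pole in the numerical range of $A$, then $\|f(A)\|$ is at most $1+\sqrt2$ times the maximum of $|f|$ there (Crouzeix & Palencia, 2017). Hence $O_t(L)$ cycles make $\|\Pi\|\le e^{-tL}$. Thus $M$ has cost $\sqrt\kappa L^4$, and so does $Z=2MA-I$.

By Lemma 2, the series (19) applies to $Z$. Therefore $M^{-1}=2A(I+Z)^{-1}$ has cost $\sqrt\kappa L^5$.

**Efficiency.** Let $G$ be the resulting linear map, with $\|G-M^{-1}\|\le\delta:=\varepsilon/(10\kappa)$. The sampler outputs $Gv$ with $v\sim\mathcal N(0,I)$.

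By (15), $2I\preceq M^{-1}\preceq2\kappa I$, so $\|GG^\top-M^{-2}\|\le5\kappa\delta$. Formula (1) and $\|e^{-At}\|\le e^{-t}$ then give $\|P-M^{-1}\|\le3\kappa\delta$. It follows that
$$P\succeq(1-2\kappa\delta)M^{-1}\succeq I,\qquad\|P^{-1}G-I\|\le\|G-P\|\le4\kappa\delta.$$
Therefore
$$\operatorname{eff}_A(GG^\top)=\det(MP)^{1/d}\,\sigma_{\min}(P^{-1}G)^2\ge(1-2\kappa\delta)(1-4\kappa\delta)^2\ge1-\varepsilon.$$
This proves Theorem 3. ∎
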